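# Repeated Regulation without Subsidy: The Drift to Laissez-Faire under Independent Cost Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator with full commitment oversees a monopolist forever. The firm's marginal cost is private and is drawn independently each period from a smooth density. Revenue is strongly concave, the fixed cost is not too large, both parties discount at the same rate, and the firm must be kept from quitting. Taxes are unrestricted, but subsidies face a per-period ceiling, which may be zero. I show that only two long-run outcomes are possible. If the ceiling reaches an explicit positive threshold, output is efficient from the second period on. If it falls short by any amount, then under every optimal policy, almost surely, the firm charges nearly its monopoly price and collects the largest permitted subsidy in a fraction of periods that tends to one. This holds for every discount factor and welfare weight. Under a finite Fisher information condition, the shadow cost of such a ceiling, divided by $\sqrt t$, has an explicit half-normal limit. Allowing an interest-bearing deposit restores long-run efficiency at no fiscal cost.

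**Keywords:** monopoly regulation, no subsidy, dynamic contracts, limited commitment

**JEL Classification Codes:** L51, D82, D86

## 1 Introduction

Many regulators can penalize a firm but cannot pay it. Wei and Zou (2025) study this restriction in the one-period model of Baron and Myerson (1982). They give a condition for leaving the firm alone, and they derive a progressive price cap for a class of markets in which the condition fails. Regulation, however, is a long relationship in which costs keep changing. A regulator who cannot reward a low price with money can reward it with the right to charge more later. What becomes of regulation when this is the main reward at her disposal?

I study the infinitely repeated problem. Marginal costs are private and independent over time. The regulator commits to a history-dependent policy, shares the firm's discount factor, and must keep the firm willing to operate. She may tax freely, but she may pay at most $\bar s\ge0$ per period. Throughout, revenue is strongly concave, the cost density is smooth, and the fixed cost is not too large (Assumption 1).

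The main result is a dichotomy (Proposition 1). There is an explicit threshold $s^*>0$. If $\bar s\ge s^*$, output is efficient after the first period. If $\bar s<s^*$, and in particular if subsidies are banned, every optimal policy drifts to laissez-faire: almost surely, the price is close to the monopoly price in a fraction of periods that tends to one. In one period, laissez-faire requires special demand, costs and welfare weights. In the long run, it arises for all the primitives considered here, even if the regulator cares only about consumers.

Intervention never stops for good. Below the threshold, tight regulation returns infinitely often, but the expected wait for regulation to tighten is infinite (Proposition 2). When markup times density vanishes at the extreme costs and a Fisher-type information is finite, I find the speed of the drift (Proposition 3). The shadow cost of the ceiling behaves asymptotically like a reflected random walk, whose steps are given by the expression in Wei and Zou's laissez-faire condition. The expected profit that regulation takes from the firm over $N$ periods is then of order $\sqrt N$.

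The drift requires both the ceiling and the firm's right to quit. If the firm can bind itself, for example through a forfeitable deposit, output converges in mean to the efficient level under every ceiling (Proposition 4).

**Related Literature.** The closest paper is Wei and Zou (2025), whose market I repeat. Regulation without any transfers is studied by Alonso and Matouschek (2008), Amador and Bagwell (2022) and Zou (2026). In all of these papers the cost is drawn once. With unrestricted transfers and independent costs, Baron and Besanko (1984) obtain efficiency after the first period. The easy half of Proposition 1 locates the ceiling at which their conclusion survives, using the scheme of Loeb and Magat (1979). Laffont and Tirole (1993, p. 155) single out the endogenous shadow cost as the difficulty in regulating under a budget constraint. Proposition 3 gives its limit law in the present model. Bernstein (1955) and Martimort (1999) attribute the decline of regulatory agencies to capture. Here a benevolent regulator produces a similar pattern.

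The recursive method is that of Spear and Srivastava (1987). The martingale property of the slope of the value function goes back to Thomas and Worrall (1990), and Ray (2002) gives a general account of backloading. In contracting with a cash-constrained agent, backloading can lead to efficiency (Clementi and Hopenhayn, 2006; Krishna, Lopomo and Taylor, 2013). In two-state models without money, it can leave the agent permanently in control (Li, Matouschek and Powell, 2017; Guo and Hörner, 2020). Here laissez-faire is never reached, and the state does not converge.

Martingale arguments alone do not settle the question. With one-sided commitment, Phelan (1995) obtains a nondegenerate long-run distribution. The new step is a bound on the expected downward movement of the shadow cost that holds at every level of the shadow cost. I obtain it by perturbing a nonlinear tax schedule, in the manner of Saez (2001). The estimate resembles the inequality of Lewy and Stampacchia (1970) for obstacle problems. Once the steps are identified, the limit theorem is of the type studied by Lamperti (1962).

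## 2 Environment

Time is $t=0,1,\dots$, and both parties have discount factor $\delta\in(0,1)$. Inverse demand in each period is $P:[0,q_{max}]\to[0,\bar v]$. Write $R(q)=qP(q)$ and $V(q)=\int_0^qP(y)\,dy$.

The firm's cost at date $t$ is $c_tq+k$. The fixed cost $k\ge0$ is known and is incurred in every period. The marginal costs $c_t$ are private, independent draws from a distribution $F$ on $[0,1]$ with density $f$. The regulator pays the firm a net subsidy $s_t\le\bar s$, where $\bar s\ge0$. A negative $s_t$ is a tax.

Let $q_{LF}(c)$ maximize $R(q)-cq$, and let $\pi(c)$ be the maximum. The monopoly price and markup are
$$p_{LF}(c)=P(q_{LF}(c)),\qquad m(c)=[p_{LF}(c)-c]^+ .$$
Surplus gross of the fixed cost is $w(q,c)=V(q)-cq$. Its maximizer is $q_{FB}(c)$ and its maximum is $S(c)$.

**Assumption 1.** *(i) $P$ is twice continuously differentiable, $P(0)=\bar v>0$, $P(q_{max})=0$, and $R''<0$ on $[0,q_{max}]$. (ii) $f$ is continuously differentiable on $[0,1]$ and positive on $(0,1)$. (iii) $k<\bar s+\delta\,\mathbb E\pi$.*

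This assumption is maintained throughout. Part (i) implies that $P'<0$ and that $q_{LF}$ and $m$ are Lipschitz. Part (iii) says that a fully subsidized, unregulated firm would stay through one idle period. It holds automatically if $k=0$.

**Timing.** The regulator first commits to a mechanism, a uniformly bounded sequence of Borel functions $(q_t,s_t)$ of the reports made up to date $t$. Then, in each period:

1. The firm learns $c_t$.
2. It either quits for good, with payoff zero, or reports a cost.
3. It sells $q_t$ at the price $p_t=P(q_t)$ and earns $\Pi_t=R(q_t)-c_tq_t-k+s_t$.

A mechanism is *admissible* if $s_t\le\bar s$ always, and if staying and reporting truthfully is optimal after every history.

**Regulator's Objective.** Consumers finance subsidies and receive taxes. With weight $\alpha\in[0,1]$ on profit, the regulator chooses an admissible mechanism to maximize
$$\mathbb E\sum_{t\ge0}\delta^t\big[w(q_t,c_t)-k-(1-\alpha)\Pi_t\big].$$

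### 2.1 Preliminary analysis

The best outcome for the firm is to price freely and receive $\bar s$ forever. For a firm with current cost $c$, this is worth $\pi(c)+\beta$, where
$$\beta=\frac{\bar s-k+\delta\,\mathbb E\pi}{1-\delta}>0 .$$
I measure payoffs as shortfalls from this benchmark. Let $\ell(q,c)=\pi(c)-R(q)+cq$ be the market profit forgone by producing $q$. It is convex in $q$, and it is at least a positive constant times $(q-q_{LF}(c))^2$. Let $\tau_t=\bar s-s_t\ge0$, so that the date-$t$ shortfall is $\ell(q_t,c_t)+\tau_t$.

Let $h_t$ be the expected discounted shortfall from date $t$ on once $c_t$ is known, and let $z_t$ be its expectation before $c_t$ is drawn. Then
$$h_t=\ell(q_t,c_t)+T_t,\qquad T_t:=\tau_t+\delta z_{t+1}.$$
I call $T_t$ the *levy*. It is collected partly in cash and partly through future regulation.

Costs are independent and payoffs are bounded, so only one-shot deviations matter. Truth-telling is therefore equivalent to requiring, at every history,
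$$\ell(q(c),c)+T(c)\le\ell(q(\hat c),c)+T(\hat c)\qquad\text{for all }c,\hat c. \tag{IC}$$
By the usual envelope argument, (IC) holds if and only if $q$ is nonincreasing and $h(c)=h(0)+\int_0^c(q-q_{LF})$. Call such a pair $(q,h)$ a *schedule*. Its levy is $T(c)=h(c)-\ell(q(c),c)$. Changing $q$ at countably many points, I take it to be right-continuous on $[0,1)$ and left-continuous at $1$.

The firm's value $\pi+\beta-h$ is nonincreasing in $c$, so only the highest cost matters for participation. A schedule is *feasible* if $T\ge0$ and
$$h(1)\le\pi(1)+\beta. \tag{IR}$$

Let $H(z)$ be the largest discounted surplus attainable with a shortfall of at most $z\ge0$. Its Bellman equation is
$$H(z)=\max\Big\{\mathbb E\big[w(q(c),c)+\delta H(T(c)/\delta)\big]:\ (q,h)\text{ feasible},\ \mathbb Eh\le z\Big\}. \tag{BE}$$
This is a static no-subsidy problem in which the levy has a use: it buys lower prices in the future. Put $G(T)=\delta H(T/\delta)$ and
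$$\mathcal L_\lambda(q,h)=\mathbb E\big[w(q(c),c)+G(T(c))-\lambda h(c)\big].$$

**Lemma 1 (Recursive Representation).**

*(i) Equation (BE) has a unique bounded, continuous, concave, nondecreasing solution $H$. It has a smallest maximizer $z^*$ and is strictly concave on $[0,z^*]$.*

*(ii) For $z\in[0,z^*]$, the solution $(q_z,h_z)$ of (BE) is unique and satisfies $\mathbb Eh_z=z$. If $z_n\to z$, then $h_{z_n}\to h_z$ uniformly and $q_{z_n}\to q_z$ almost everywhere. Denote the levy of this schedule by $T_z$.*

*(iii) An optimal mechanism exists. In every optimal mechanism, the date-0 schedule maximizes $\mathcal L_{\alpha-1}$ among feasible schedules. The state $x_t=\min\{z_t,z^*\}$ satisfies, almost surely, $x_1=\min\{T_0/\delta,z^*\}$ and, for $t\ge1$,*
$$q_t=q_{x_t}(c_t),\qquad h_t=h_{x_t}(c_t)+z_t-x_t,\qquad x_{t+1}=\min\{T_{x_t}(c_t)/\delta,\ z^*\}.$$
*Moreover, $s_t=\bar s$ whenever $x_{t+1}<z^*$.*

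In part (iii), $T_0$ is the date-0 levy. Proofs are collected in the appendices.

The state $x_t$ measures the tightness of regulation, and $x_t=0$ would be permanent laissez-faire. The slope of $H$ at $x_{t+1}$ is the *shadow cost* of the ceiling at date $t$. It measures the value of paying one more dollar in cash rather than in future leniency.

### 2.2 Discussion

With $k=\bar s=0$, each period is the market of Wei and Zou (2025), with taxes written in lump-sum form. When $k>0$ the models differ, because their firm avoids the fixed cost by not producing. Requiring the firm to stay is without loss if $k\le\bar s$, since exit can be mimicked by $q_t=0$ and $s_t=k$.

A period is best read as the lifetime of a cost draw. Costs may be highly persistent in calendar time, provided that the regulator knows when they change.

**Lemma 2 (Persistent Costs).** *Suppose that in each period after date 0 the cost is redrawn only with probability $\rho\in(0,1]$, independently of everything else. Suppose also that the regulator observes when a redraw occurs, but not its result. Let $\hat\delta=\delta\rho/(1-\delta+\delta\rho)$, and impose Assumption 1 with $\hat\delta$ in place of $\delta$. Then, in every optimal mechanism, output is almost surely constant between redraws. The successive outputs are those of an optimal mechanism of the baseline model with discount factor $\hat\delta$.*

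## 3 Optimal Regulation

I first determine the long-run outcome for every ceiling. I then describe how often the regulator intervenes, and finally I remove the firm's right to quit.

### 3.1 Laissez-faire as the long-run regulation

Define
$$s^*=k+S(0)-\delta\,\mathbb ES-(1-\delta)S(1).$$
Since $S$ is nonincreasing and not constant, $s^*>k$. A ban on subsidies therefore always lies below the threshold.

**Proposition 1.** *Under Assumption 1, the following holds for every $\delta\in(0,1)$, every $\alpha\in[0,1]$ and every optimal mechanism.*

*(i) If $\bar s\ge s^*$, then $q_t=q_{FB}(c_t)$ almost surely for all $t\ge1$.*

*(ii) If $\bar s<s^*$, then for every $\varepsilon>0$, almost surely,*
$$\lim_{N\to\infty}\frac1N\,\#\big\{t<N:\ |p_t-p_{LF}(c_t)|<\varepsilon\ \text{ and }\ s_t=\bar s\big\}=1 .$$

Long-run average surplus is thus a step function of the ceiling. It equals the laissez-faire level below $s^*$ and the efficient level from $s^*$ on.

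**Economic Interpretation.** Efficient pricing requires the firm's value to move one for one with $S(c)$. The lowest-cost firm must then receive the largest reward, while the highest-cost firm must still be willing to stay. The threshold is the smallest ceiling at which both requirements can be met forever.

Below the threshold, some rewards must take the form of future leniency. The regulator spreads the cost of leniency over time, so the shadow cost does not fall on average. She can offset past rewards by tightening after other reports, but the firm's right to quit limits how far she can go. Nothing comparable limits the rise of the shadow cost. Near the monopoly price, an extra dollar of profit costs consumers an unbounded amount.

It remains to see why the shadow cost cannot fall back quickly from high levels. If it could, the levy would vary widely across reports. The regulator could then flatten the levy, which would smooth future regulation and move each type toward its monopoly quantity. Per dollar of flattening, the loss of current surplus is at most the total variation of markup times density. This bound does not depend on the state. The shadow cost therefore spends almost all of its time at high levels, as a reflected random walk does.

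**Linear Demand.** Let $P(q)=1-q$, let $k=0$, and let costs be uniform. Then $s^*=\frac12-\frac\delta6$. Long-run average surplus is $\frac16$ if $\bar s\ge s^*$ and $\frac18$ otherwise. For $\alpha=1$, the progressive price cap of Wei and Zou yields about $0.131$ per period, and repeating it forever is admissible. The optimal policy thus accepts a worse long run than this static policy in exchange for more surplus early on.

### 3.2 Intervention as a recurrent episode

The convergence in Proposition 1(ii) cannot be strengthened to almost sure convergence of prices.

**Proposition 2.** *Let Assumption 1 hold and let $\bar s<s^*$. There is $\varepsilon_0>0$ such that every optimal mechanism has the following properties.*

*(i) Almost surely, (IR) binds at infinitely many dates, and $p_t\le p_{LF}(c_t)-\varepsilon_0$ at infinitely many dates.*

*(ii) Conditional on the state at any date $n\ge1$, the first date $t>n$ with $x_t>x_n$ has infinite expectation.*

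For the rate of the drift, define
$$\xi(c)=\frac{(mf)'(c)}{f(c)},\qquad I=\mathbb E\,\xi^2 ,$$
and consider the condition
$$m(0)f(0)=m(1)f(1)=0\quad\text{and}\quad I<\infty. \tag{FI}$$
If the markup were constant, $I$ would be the squared markup times the Fisher information of $f$. Write $\partial H$ for the set of supergradients of $H$.

**Proposition 3.** *Let Assumption 1 and (FI) hold, and let $\bar s<s^*$. For every optimal mechanism there are shadow costs $\lambda_0=\alpha-1$ and $\lambda_t\in\partial H(x_t)$ for $t\ge1$, each a function of $c_0,\dots,c_{t-1}$, with the following properties.*

*(i) For a function $\omega$ with $\omega(\lambda)\to0$ as $\lambda\to\infty$,*
$$\mathbb E\big[(\lambda_{t+1}-\lambda_t-\xi(c_t))^2\mid c_0,\dots,c_{t-1}\big]\le\omega(\lambda_t).$$

*(ii) The ratio $\lambda_t/\sqrt t$ converges in distribution to $\sqrt I\,|Z|$, where $Z$ is standard normal. The sequence $\sqrt t\,(p_t-p_{LF}(c_t))$ is bounded in probability.*

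*(iii) For large $N$, the expected number of dates $t<N$ at which (IR) binds lies between two positive multiples of $\sqrt N$. So does the firm's expected total shortfall, $\sum_{t<N}\mathbb E[\ell(q_t,c_t)+\tau_t]$.*

**Economic Interpretation.** Wei and Zou's laissez-faire condition asks that $mf-(1-\alpha)F$ be nondecreasing over the types that produce. In the present notation it reads $\lambda_0+\xi\ge0$. Its left side is the multiplier on the no-subsidy constraint that laissez-faire would require.

In the repeated problem, that multiplier is carried forward. The date-$t$ schedule maximizes $\mathcal L_{\lambda_t}$, which is the date-0 objective with the weight $\alpha$ replaced by $1+\lambda_t$. Past promises make the regulator act as if her weight on profit grew like $\sqrt t$. Her true weight sets only the initial condition. The limit law does not depend on $\alpha$, $\delta$, $k$ or $\bar s$.

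For example, take $P(q)=1-q$ and $f(c)=3c^2$. Then $\xi(c)=1/c-3/2$ and $I=3/4$. In the limit, a reported cost below $2/3$ raises the shadow cost, and a higher report lowers it.

### 3.3 Deposits as a substitute for subsidies

**Proposition 4.** *Let Assumption 1 hold, and suppose that the firm can quit only at date 0. For every $\bar s\ge0$, an optimal mechanism exists, and every optimal mechanism satisfies $\mathbb E|q_t-q_{FB}(c_t)|\to0$.*

**Relation to Alternative Regulatory Environments.** Unlimited subsidies give long-run efficiency even if the firm can quit. Commitment by the firm gives it even if subsidies are banned. The two frictions together give monopoly pricing.

A deposit can supply the missing commitment. Under a mechanism in Proposition 4, the firm's continuation value is at least $-M$ for some finite $M$. Let the firm deposit $\delta M$ at date 0 and receive the interest $(1-\delta)M$ in each later period for as long as it stays. Its date-0 payoff is unchanged, and it never wants to quit. The deposit finances its own interest. It therefore matters whether a subsidy ban covers every payment to the firm or only payments out of public funds.

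## 4 Conclusion

When private costs are redrawn independently and the firm can quit, a subsidy ceiling below $s^*$ leads an optimal regulator to give up price control in almost all periods. Persistently high regulated prices need not indicate capture, since they can be the deferred payment for earlier low prices.

The analysis does not cover persistent shocks whose timing is private, unequal discount factors, or avoidable fixed costs. The first of these seems hardest, because the levy then depends on the firm's true cost as well as on its report.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The levy is concave in $(q,h)$, so the feasible schedules form a convex set. They satisfy $0\le h\le\pi+\beta$. By Helly's theorem, the set is sequentially compact for almost everywhere convergence of $q$ and uniform convergence of $h$.

If $H$ is bounded, continuous, concave and nondecreasing, the maximand in (BE) is continuous and concave. Its maximum is bounded, concave, nondecreasing and upper semicontinuous in $z$, and hence continuous. The contraction mapping theorem gives a unique solution in this class. It is constant for $z\ge\mathbb E\pi+\beta$, so $z^*$ exists.

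On $[0,z^*]$ the function $H$ is strictly increasing, so the constraint $\mathbb Eh\le z$ binds. Strict concavity of $V$ determines $q$, and $\mathbb Eh=z$ then determines $h$. Compactness, uniqueness and the continuity of $H$ give the rest of (ii).

Suppose that $H$ is affine on some nondegenerate interval $[a,b]\subset[0,z^*]$. Choose one whose length exceeds $\delta$ times the supremum of all such lengths. The average of the solutions at $a$ and $b$ is optimal at the midpoint. Hence $q_a=q_b$, $T_b=T_a+b-a$, and $H$ is affine on $[T_a(c)/\delta,T_b(c)/\delta]$ for almost every $c$. By the choice of $[a,b]$, these intervals cannot lie in $[0,z^*]$, so $H$ is constant on them. Then $H(a)=H(b)$, a contradiction. This proves (i).

In any admissible mechanism, the schedule used at each history is feasible, and $z_{t+1}\le T_t/\delta$. Thus, conditional on the history,
$$H(z_t)\ge\mathbb E[w(q_t,c_t)+\delta H(T_t/\delta)]\ge\mathbb E[w(q_t,c_t)+\delta H(z_{t+1})]. \tag{A.1}$$
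Up to a constant, the regulator's objective is $\mathbb E\sum_t\delta^tw(q_t,c_t)+(1-\alpha)z_0$. Iterating (A.1) bounds it by the value of $\mathcal L_{\alpha-1}$ at the date-0 schedule.

To attain the bound, start from a maximizer of $\mathcal L_{\alpha-1}$. Set $z_{t+1}=\min\{T_t/\delta,z^*\}$ and $\tau_t=T_t-\delta z_{t+1}$, and use the solution of (BE) at $z_{t+1}$. All variables are bounded, so $z_t$ is the true expected shortfall and the mechanism is admissible.

In every optimal mechanism, the inequalities used must be tight almost surely. So $H(z_{t+1})=H(T_t/\delta)$. This gives $x_{t+1}=\min\{T_t/\delta,z^*\}$, and it gives $\tau_t=0$ if $x_{t+1}<z^*$. For $t\ge1$ the date-$t$ schedule solves (BE) at $z_t$, as does $(q_{x_t},h_{x_t})$. The two have the same $q$, so their shortfalls and levies differ by the constant $z_t-x_t\ge0$. They also have the same value of $\mathbb EH(T/\delta)$, so they induce the same $x_{t+1}$ almost surely. ∎

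**Proof of Lemma 2.** Call the time between redraws a spell. By the revelation principle, the firm reports once per spell. The expected discounted length of spell $n=0,1,\dots$ is $A\hat\delta^n$, where $A=1/(1-\delta+\delta\rho)$.

Fix the first $n+1$ reports. Average the output $q_t$ and the receipts $R(q_t)+s_t$ over the dates in spell $n$ and over the redraw times, with weights $\delta^t/(A\hat\delta^n)$. This defines a baseline mechanism. It respects the ceiling because $R$ is concave. Its incentive and participation constraints are weighted averages of the original ones at the start of each spell. Up to the factor $A$, profit is unchanged and surplus is weakly higher. Surplus is strictly higher unless the original outputs equal their averages almost surely.

Conversely, apply an admissible baseline mechanism spell by spell. At every date in a spell, the value of a report is $A$ times its baseline value. Planning to quit after $j$ more periods of the spell multiplies this value by $1-(\delta-\delta\rho)^j\in[0,1]$. So the mechanism remains admissible. The two problems therefore have the same value up to the factor $A$, and the claim follows. ∎

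## B Proofs of Propositions 1 and 2

I first show that laissez-faire is never reached. I then bound the movement of the shadow cost, and use the bound to rule out every stationary regime other than laissez-faire. The letter $C$ denotes finite constants that may change from line to line.

For $z>0$, write $\partial H(z)=[\underline\lambda(z),\overline\lambda(z)]$. The endpoints are the right and left derivatives of $H$. Every feasible schedule satisfies $\mathcal L_\lambda\le H(\mathbb Eh)-\lambda\mathbb Eh$. Hence, for $z\in(0,z^*]$, the schedule $(q_z,h_z)$ maximizes $\mathcal L_\lambda$ among feasible schedules for every $\lambda\in\partial H(z)$.

For $\lambda\ge0$, let $q^\lambda(c)$ maximize $w(q,c)-\lambda\ell(q,c)$. This Ramsey quantity is continuous and nonincreasing. On $(0,\bar c)$, where $\bar c=\min\{1,\bar v\}$, it is strictly decreasing and exceeds $q_{LF}$. Let $(q^\lambda,h^\lambda)$ be an associated schedule, with $h^\lambda(0)$ free, and let $T^\lambda$ be its levy.

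**Lemma B.1.** *(i) $T^\lambda$ is not constant. (ii) $H$ has infinite right derivative at $0$, so $z^*>0$. (iii) If a feasible schedule maximizes $\mathcal L_\lambda$ for some real $\lambda$, then $T>0$ almost everywhere.*

**Proof.** (i) By the envelope theorem, $V(q^\lambda)+\lambda R(q^\lambda)-(1+\lambda)cq^\lambda$ has derivative $-(1+\lambda)q^\lambda$ in $c$. Also $(h^\lambda-\pi)'=q^\lambda$. So $(1+\lambda)T^\lambda+V(q^\lambda)-R(q^\lambda)$ is constant. The claim follows because $V-R$ is strictly increasing and $q^\lambda$ is not constant.

(ii) The only feasible schedule with $\mathbb Eh=0$ is $(q_{LF},0)$. Suppose that the right derivative at $0$ is $\lambda<\infty$. Choose $h^\lambda(0)$ so that $T^\lambda\ge0$, and let $(q_\theta,h_\theta)=(1-\theta)(q_{LF},0)+\theta(q^\lambda,h^\lambda)$. For small $\theta>0$ this schedule is feasible, and $G(T_\theta)=G(0)+\lambda T_\theta+o(\theta)$ uniformly. Its value in (BE) is at most $H(0)+\lambda\mathbb Eh_\theta$. Therefore
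$$\mathbb E[w(q_\theta,c)-\lambda\ell(q_\theta,c)]\le\mathbb Ew(q_{LF},c)+o(\theta).$$
By concavity and $q^\lambda\ne q_{LF}$, the left side exceeds $\mathbb Ew(q_{LF},c)$ by at least a positive multiple of $\theta$. This is a contradiction.

(iii) Mix the schedule with the feasible schedule $(q_{LF},\beta)$, with weight $\theta$ on the latter. On $\{T=0\}$, the term $G(T)$ rises by at least $G(\theta\beta)-G(0)$, and by (ii) the ratio of this gain to $\theta$ tends to infinity. All other changes are at least $-C\theta$. So $\{T=0\}$ is null. ∎

For $\lambda\ge0$, let $\zeta(\lambda)$ be the unique maximizer of $H(z)-\lambda z$ on $[0,z^*]$. The function $\zeta$ is continuous and positive. For $z\in(0,z^*]$, we have $\lambda\in\partial H(z)$ if and only if $z=\zeta(\lambda)$.

Let $\nu$ be the signed measure on $[0,1]$ with density $(mf)'$, an atom $m(0)f(0)$ at $0$, and an atom $-m(1)f(1)$ at $1$. Its total mass is zero, and its total variation $\|\nu\|$ is finite.

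**Lemma B.2 (Flattening).** *Let $(q,h)$ be a schedule, feasible or not, and let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. There is a schedule $(\tilde q,\tilde h)$ with $\tilde h-h\le\varphi(T)-T$ such that, almost everywhere, $\tilde q$ lies between $q$ and $q_{LF}$ and $\tilde T\ge\varphi(T)$. It satisfies*
$$\mathbb E[w(\tilde q,c)-w(q,c)]\ge-\int(\tilde h-h)\,d\nu. \tag{B.1}$$
*Suppose further that $\varphi(u)=u+\theta\psi(u)$, with $\psi$ nonincreasing and Lipschitz. As $\theta\downarrow0$, the ratio $(\tilde h-h)/\theta$ stays bounded and converges to $\psi(T(c))$ at $c=0$, at $c=1$ and almost everywhere.*

**Proof.** For $y\in J=[q(1),q(0)]$, define the continuous function
$$\Theta(y)=\max_{c'\in[0,1]}\,[h(c')-\ell(y,c')].$$
The maximand is concave in $c'$, with derivative $q(c')-y$. Hence $\Theta(q(c))=T(c)$. The function $y\mapsto\ell(y,c)+\Theta(y)$ is a maximum of affine functions, so it is convex. Its minimum on $J$ is $h(c)$, attained at $q(c)$. The minimizer is unique if $c\in\{0,1\}$ or if $q$ is continuous at $c$.

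Now let type $c$ minimize $\ell(y,c)+\varphi(\Theta(y))$ over $J$, and call the minimum $\tilde h(c)$. The choice $y=q(c)$ shows that $\tilde h-h\le\varphi(T)-T$.

Project any $y\in J$ onto the interval between $q(c)$ and $q_{LF}(c)$. The projection stays in $J$. By convexity, it weakly lowers both $\ell$ and $\ell+\Theta$. The change in $\varphi(\Theta)$ is $a$ times the change in $\Theta$ for some $a\in[0,1]$. So the new objective changes by
$$(1-a)\,\Delta\ell+a\,\Delta(\ell+\Theta)\le0 .$$
We may therefore choose a minimizer $\tilde q(c)$ in that interval. These choices satisfy (IC), so they define a schedule.

Since $\ell(\tilde q,c)\le\ell(q,c)$, we have $\Theta(\tilde q)\ge h-\ell(\tilde q,c)\ge T$. Hence $\tilde T=\varphi(\Theta(\tilde q))\ge\varphi(T)$.

If $q<q_{LF}$, then $P(y)-c\ge m(c)$ for $y$ between them. If $q>q_{LF}$, the reverse inequality holds. In both cases
$$w(\tilde q,c)-w(q,c)\ge m(c)(\tilde q-q)=m(c)(\tilde h-h)'(c).$$
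Multiplying by $f$ and integrating by parts gives (B.1).

In the last case, $\psi(\Theta(\tilde q(c)))\le(\tilde h(c)-h(c))/\theta\le\psi(T(c))$. Wherever the original minimizer is unique, $\tilde q(c)\to q(c)$ as $\theta\downarrow0$. This gives the convergence. ∎

The positive atom of $\nu$ needs separate treatment.

**Lemma B.3.** *If $f(0)>0$ and $z\in(0,z^*]$, then $T_z(0)>0$.*

**Proof.** Drop the subscript, fix $\lambda\in\partial H(z)$, and suppose that $T(0)=0$. By right-continuity and Lemma B.1(iii), there are arbitrarily small $c_1\in(0,\frac12)$ for which $\eta:=T(c_1)$ is positive and arbitrarily small. Then $\overline\lambda(\eta/\delta)$ is arbitrarily large, and $\mathbb E[(\eta-T)^+;c\le c_1]>0$. I improve $\mathcal L_\lambda$ by changing the schedule on $[0,c_1]$ only, which leaves (IR) intact.

*Case 1: $R'(q(0))<0$.* There is $e_0>0$ such that $R'(q(c_1))\le-e_0$ for all small $c_1$. For $c\le c_1$, (IC) gives
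$$\eta-T(c)\ge\ell(q(c),c)-\ell(q(c_1),c)\ge e_0\,(q(c)-q(c_1))\ge0 .$$
Give all these types the quantity $q(c_1)$ and the levy $\eta$. Then $w$ falls by at most $\bar v(\eta-T)/e_0$, and $h$ rises by at most $\eta-T$. The term $G$ rises by at least $\overline\lambda(\eta/\delta)(\eta-T)$. For small $c_1$, this strictly raises $\mathcal L_\lambda$.

*Case 2: $R'(q(0))\ge0$.* Apply the construction of Lemma B.2 to the types in $[0,c_1]$, with $J=[q(c_1),q(0)]$ and $\varphi(u)=\max\{u,\eta\}$. The gap $g=\tilde h-h$ satisfies $0\le g\le(\eta-T)^+$, so $g(c_1)=0$. Keeping the old schedule above $c_1$ gives a feasible schedule that satisfies (B.1). Since $|(mf)'|\le Cf$ on $[0,\frac12]$,
$$\mathcal L_\lambda(\tilde q,\tilde h)-\mathcal L_\lambda(q,h)\ge\gamma-m(0)f(0)g(0),$$
where
$$\gamma=\big(\overline\lambda(\eta/\delta)-\lambda-C\big)\,\mathbb E[(\eta-T)^+;c\le c_1].$$
Fix $c_1$ so that $\gamma>0$. If $g(0)=0$, we are done.

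Otherwise, we recover the boundary loss by raising the output of the very lowest types. Take $a\in(0,g(0))$, and take $b\in(0,c_1)$ with $\min_{[0,b]}g>a$. Define
$$q_\theta=q+\theta(\tilde q-q)+\theta\frac ab\mathbf 1_{[0,b)},\qquad h_\theta=h+\theta g-\theta a\Big(1-\frac cb\Big)^+ .$$
This is a schedule for small $\theta$, because $q(0)\le q_{LF}(0)<q_{max}$. On $[b,1]$ it is a convex combination of two feasible schedules.

On $[0,b)$, put $e=c-R'(q(c))$, the derivative of $\ell$ in $q$. In the present case $e\le c$. Also $e(\tilde q-q)\le\ell(\tilde q,c)-\ell(q,c)\le0$. Hence, for small $\theta$,
$$T_\theta-T=\theta\Big[g-a\Big(1-\frac cb\Big)-e(\tilde q-q)-\frac{ea}b\Big]+O(\theta^2)\ge\theta(g-a)+O(\theta^2)>0 .$$
So the schedule is feasible, and $G$ does not fall on $[0,b)$. Using concavity on $[b,1]$, we obtain
$$\liminf_{\theta\downarrow0}\frac{\mathcal L_\lambda(q_\theta,h_\theta)-\mathcal L_\lambda(q,h)}\theta\ge\gamma-m(0)f(0)g(0)+\frac ab\int_0^b(P(q(c))-c)f(c)\,dc-Cb,$$
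with $C$ independent of $b$. As $b\downarrow0$, the integral term tends to $aP(q(0))f(0)\ge a\,m(0)f(0)$. For $a$ close to $g(0)$ and $b$ small, the right side is positive. This contradicts optimality. ∎

From now on, $x'=\min\{T_z(c)/\delta,z^*\}$ denotes the state that follows $z$.

**Lemma B.4 (Movement of the Shadow Cost).** *For every $z\in(0,z^*]$:*

*(a) $\mathbb E\overline\lambda(x')\ge\mathbb E\overline\lambda(T_z/\delta)\ge\overline\lambda(z)$, where the expectations may be infinite;*

*(b) $\mathbb E[(\overline\lambda(z)-\overline\lambda(x'))^+]\le\|\nu\|$;*

*(c) if (IR) is slack for $h_z$, then $\mathbb E\underline\lambda(x')\le\underline\lambda(z)$.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be nondecreasing, Lipschitz, and zero on a neighborhood of $0$. Apply Lemma B.2 with $\psi=-\chi$. For small $\theta$ the new schedule is feasible, because $\tilde h\le h_z$ and $\tilde T\ge T_z-\theta\chi(T_z)\ge0$. It cannot raise $\mathcal L_{\overline\lambda(z)}$. Use (B.1) and the monotonicity of $G$, divide by $\theta$, and let $\theta\downarrow0$. Dominated convergence gives
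$$\mathbb E\big[(\overline\lambda(T_z/\delta)-\overline\lambda(z))\,\chi(T_z)\big]\ge\int\chi(T_z)\,d\nu. \tag{B.2}$$

Let $\chi$ increase to the indicator of $(0,\infty)$. The right side tends to $\nu\{T_z>0\}=-\nu\{T_z=0\}$. The set $\{T_z=0\}$ is Lebesgue null by Lemma B.1(iii), and it carries no positive atom of $\nu$ by Lemma B.3. So the limit is nonnegative. Since $\overline\lambda(x')\ge\overline\lambda(T_z/\delta)$, this proves (a).

Next, let $\chi$ increase to the indicator of $(\delta z,\infty)$. The left side of (B.2) tends to $-\mathbb E[(\overline\lambda(z)-\overline\lambda(T_z/\delta))^+]$, and the right side is at least $-\|\nu\|$. This proves (b).

If (IR) is slack, adding a small positive constant to $h_z$ is feasible and cannot raise $\mathcal L_{\underline\lambda(z)}$. So $\mathbb E\underline\lambda(T_z/\delta)\le\underline\lambda(z)$. Since $\underline\lambda$ vanishes on $[z^*,\infty)$, this is (c). ∎

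Call $z\in(0,z^*]$ a *rest point* if $x'=z$ almost surely.

**Lemma B.5.** *If $z$ is a rest point, then $q_z=q_{FB}$ and $\bar s\ge s^*$.*

**Proof.** Let $\lambda=\overline\lambda(z)$. At a rest point $T_z\ge\delta z$, so $\overline\lambda(T_z/\delta)\le\lambda$. By Lemma B.4(a), equality holds almost everywhere.

Mix $(q_z,h_z)$ with $(q^\lambda,h^\lambda)$, with weight $\theta$ on the latter. Choose $h^\lambda(0)$ so negative that $h_\theta\le h_z$ and $T_z-C\theta\le T_\theta\le T_z$. The mixture is feasible for small $\theta$. Only left derivatives of $G$ are involved, so $\mathbb E[G(T_\theta)-G(T_z)]=\lambda\mathbb E[T_\theta-T_z]+o(\theta)$. By concavity,
$$0\ge\mathcal L_\lambda(q_\theta,h_\theta)-\mathcal L_\lambda(q_z,h_z)\ge\theta\,\mathbb E\big[(w-\lambda\ell)(q^\lambda,c)-(w-\lambda\ell)(q_z,c)\big]+o(\theta).$$
Hence $q_z=q^\lambda$.

If $\lambda>0$, then $T_z\le\delta z^*$, because $\overline\lambda$ vanishes beyond $z^*$. So $T_z=\delta z$ is constant, contrary to Lemma B.1(i). Thus $\lambda=0$ and $q_z=q_{FB}$.

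Every schedule with $q=q_{FB}$ has $h=\pi-S+K$ and $T=K-S$ for some constant $K$. For such a schedule, (IR) and the inequality $T\ge\delta\,\mathbb Eh$ read, respectively,
$$K\le S(1)+\beta,\qquad(1-\delta)K\ge S(0)-\delta\,\mathbb ES+\delta\,\mathbb E\pi. \tag{B.3}$$
They are compatible if and only if $\bar s\ge s^*$. ∎

**Proof of Proposition 1.** (i) Let $(q_{FB},h^0)$ be the efficient schedule with $K=S(1)+\beta$. Let $T^0$ be its levy and let $z^0=\mathbb Eh^0$. By (B.3), $T^0\ge\delta z^0$. Then $z^0\ge\mathbb E\pi+\delta z^0$, so $z^0>0$ and the schedule is feasible. By (BE), $H(z^0)\ge\mathbb ES+\delta H(z^0)$. Thus $H(z^0)$ equals the efficient value $\mathbb ES/(1-\delta)$.

Let $(q,h)$ be the date-0 schedule of an optimal mechanism, with levy $T$. Define a schedule by $\hat q=\min\{q,q_{FB}\}$ and $\hat h(1)=\pi(1)+\beta$. Then $\hat h\ge\max\{h,h^0\}$, $w(\hat q,c)\ge w(q,c)$, and $\ell(\hat q,c)\le\pi(c)$. It follows that $\hat T\ge T^0\ge\delta z^0$.

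The new schedule is feasible and weakly raises every term of $\mathcal L_{\alpha-1}$. Optimality of $(q,h)$ therefore forces $H(T/\delta)=H(z^0)$ almost surely. So expected surplus from date 1 on is at its efficient level, and output is efficient almost surely.

(ii) By Lemma 1, $(x_t)$ is a Feller Markov chain on $[0,z^*]$. The state $0$ is absorbing. By Lemma B.1(iii), so is the set $(0,z^*]$, and $x_1>0$ almost surely.

I claim that the point mass at $0$ is the only invariant distribution. Otherwise there is an invariant distribution on $(0,z^*]$. Draw $x$ from it, let $x'$ be the next state, and put $\Lambda=\overline\lambda(x)$ and $\Lambda'=\overline\lambda(x')$. These variables are finite and have the same law.

For each $M$, the difference $\min\{\Lambda',M\}-\min\{\Lambda,M\}$ has mean zero. As $M\to\infty$, its positive and negative parts increase to those of $\Lambda'-\Lambda$. By Lemma B.4(b), the negative part of $\Lambda'-\Lambda$ is integrable. Hence $\Lambda'-\Lambda$ is integrable with mean zero, and Lemma B.4(a) gives $\mathbb E[\Lambda'\mid x]=\Lambda$.

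Since $\mathbb Ee^{-\Lambda'}=\mathbb Ee^{-\Lambda}$, the strict form of Jensen's inequality yields $\Lambda'=\Lambda$ almost surely. By strict concavity of $H$, we get $x'=x$. So there is a rest point, contrary to Lemma B.5. This proves the claim.

Breiman (1960) shows that if a Feller chain on a compact metric space has a unique invariant distribution, then from every initial state the time averages of a continuous function converge almost surely to its integral. Thus
$$\frac1N\sum_{t=1}^Nx_t\to0\quad\text{almost surely.} \tag{B.4}$$
By Lemma 1(ii), $\max_ch_z(c)\to0$ as $z\to0$, and $h_z$ bounds both $\ell(q_z(c),c)$ and $T_z$. So whenever $x_t$ is small enough, $|p_t-p_{LF}(c_t)|<\varepsilon$ and $x_{t+1}<z^*$. The latter implies $s_t=\bar s$. The result follows from (B.4). ∎

**Proof of Proposition 2.** Let $B$ be the set of $z\in[0,z^*]$ for which $h_z$ satisfies (IR) with equality. It is closed and does not contain $0$. It contains $z^*$, since otherwise Lemma B.4(c) would make $z^*$ a rest point. By Lemma 1(iii), it follows that $z_t=x_t$ for $t\ge1$, and that (IR) binds at such a date exactly when $x_t\in B$.

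(i) Fix a date $n\ge1$ and condition on $x_n$. Until the next visit to $B$, the process $\underline\lambda(x_t)$ is a nonnegative supermartingale. On the event that no visit occurs, it is almost surely bounded, so $x_t$ stays away from zero. By (B.4), this event is null. So $B$ is visited infinitely often.

Let
$$Y_t=\sum_{j\ge t}\delta^{j-t}\big[w(q_j,c_j)-w(q_{LF}(c_j),c_j)\big].$$
Its expectation given $c_0,\dots,c_{t-1}$ is $H(x_t)-H(0)$. Infinitely often this is at least $\gamma:=H(\min B)-H(0)>0$. Lévy's upward theorem, applied to the bounded variable $\sup_{j\ge n}Y_j$ for each $n$, gives $\limsup_tY_t\ge\gamma$ almost surely.

By concavity, $w(q,c)-w(q_{LF},c)\le\bar v\,(q-q_{LF})^+$. Hence $\limsup_t(q_t-q_{LF}(c_t))\ge(1-\delta)\gamma/\bar v$. The claim follows because $P'$ is negative and bounded away from zero.

(ii) Let $\sigma$ be the date in question, and suppose that its conditional expectation is finite. Consider the increments of $\overline\lambda(x_t)$ between $n$ and $\sigma$. By Lemma B.4(b), the sum of their negative parts has finite expectation. By Lemma B.4(a), the sum of their positive parts has an expectation at least as large. So $\mathbb E[\overline\lambda(x_\sigma)\mid x_n]\ge\overline\lambda(x_n)$. But $x_\sigma>x_n$ implies $\overline\lambda(x_\sigma)<\overline\lambda(x_n)$, a contradiction. ∎

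## C Proof of Proposition 3

Assume (FI) and $\bar s<s^*$. Then $d\nu=\xi\,dF$, $\mathbb E\xi=0$ and $I>0$. Write $\|\cdot\|_2$ for the norm of $L^2(F)$, and put $\lambda_B=\overline\lambda(\min B)$.

Along the optimal continuation from $z$, the Cauchy–Schwarz inequality and the quadratic lower bound on $\ell$ give
$$H(z)-H(0)\le\bar v\,\mathbb E\sum_t\delta^t|q_t-q_{LF}(c_t)|\le C\sqrt z .$$
For $\lambda\in\partial H(z)$, the left side is at least $\lambda z$. Since also $\zeta\le z^*$,
$$\zeta(\lambda)\le C(2+\lambda)^{-2}\qquad\text{for all }\lambda\ge0. \tag{C.1}$$

**Lemma C.1.** *For each $\lambda\ge-1$, the functional $\mathcal L_\lambda$ has a unique feasible maximizer $(q,h)$. There is a function $D=D_\lambda$ of $c$, jointly measurable in $(\lambda,c)$ for $\lambda\ge0$, such that:*

*(a) $\lambda+D(c)\in\partial H(T(c)/\delta)$ almost everywhere;*

*(b) $\mathbb ED\ge0$, with equality if (IR) is slack, and in particular if $\lambda>\lambda_B$;*

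*(c) $\|D\|_2\le C$, with $C$ independent of $\lambda$;*

*(d) $\|D-\xi\|_2\to0$ as $\lambda\to\infty$.*

**Proof.** *Step 1: uniqueness.* Strict concavity determines $q$. If $\lambda>0$, then $\mathbb Eh=\zeta(\lambda)$. If $\lambda<0$, then (IR) binds. If $\lambda=0$, then $q=q_{z^*}$ and $\mathbb Eh\ge z^*$, so $h=h_{z^*}$ because $z^*\in B$. In each case $h$ is determined.

*Step 2: smoothing.* For real $u$, define the Moreau envelope
$$G_n(u)=\max_{y\ge0}\Big[G(y)-\frac n2(y-u)^2\Big].$$
It is concave and nondecreasing, and it has a Lipschitz derivative satisfying $G_n'(u)\in\partial G(u+G_n'(u)/n)$. As $n\to\infty$, it decreases to $G$ on $[0,\infty)$ and to $-\infty$ elsewhere.

Let $(q_n,h_n)$, with levy $T_n$, maximize $\mathbb E[w+G_n(T)-\lambda h]$ over all schedules that satisfy (IR), with no sign restriction on $T$. The bound $G_n(u)\le\sup G-\frac n2(u^-)^2$ shows that maximizers exist and are bounded uniformly in $n$.

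Each maximum is at least $\max\mathcal L_\lambda$. Because $G_n\le G_j$ for $n\ge j$, every limit point of $(q_n,h_n)$ satisfies $\mathbb E[w+G_j(T)-\lambda h]\ge\max\mathcal L_\lambda$ for all $j$. Letting $j\to\infty$ shows that the limit point is feasible and maximizes $\mathcal L_\lambda$. So $(q_n,h_n)\to(q,h)$.

Let $\mu_n\ge0$ be a Lagrange multiplier on the single linear constraint (IR). Then $(q_n,h_n)$ maximizes
$$\mathbb E[w+G_n(T)-\lambda h]-\mu_nh(1) \tag{C.2}$$
over all schedules, and $\mu_n=0$ unless (IR) binds for $h_n$. Put $D_n=G_n'(T_n)-\lambda$. Shifting $h_n$ by constants gives $\mathbb ED_n=\mu_n$. Applying Lemma B.2 with $\psi=G_n'-\lambda$, and letting $\theta\downarrow0$ in (C.2), gives
$$\|D_n\|_2^2\le\mathbb E[\xi D_n]+\mu_nD_n(1). \tag{C.3}$$

*Step 3: a uniform bound.* If (IR) is slack for $h$, then $\mu_n=0$ for large $n$. Otherwise $\lambda\in[-1,\lambda_B]$. Suppose in this case that $\mu_n>0$, so that $h_n(1)=\pi(1)+\beta$. Comparing with $(q_{LF},0)$ in (C.2) gives $\mu_n\le C$. I claim that $D_n(1)\le C$ as well.

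If $T_n(1)\ge\beta/2$, then $G_n'(T_n(1))\le\overline\lambda(\beta/(2\delta))$, which suffices.

If $T_n(1)<\beta/2$, then $q_n(1)-R(q_n(1))>\beta/2$. So $P(q_n(1))<c_\beta:=1-\beta/(2q_{max})$. For $c\ge c_\beta$ we then have $q_n(c)\ge q_n(1)\ge q_{LF}(c)$, and (IC) gives $T_n(c)\le T_n(1)$. Since $G_n'$ is nonnegative and nonincreasing,
$$(1-F(c_\beta))\,G_n'(T_n(1))\le\mathbb EG_n'(T_n)=\lambda+\mu_n\le C .$$

This proves the claim. By (C.3), $\limsup_n\|D_n\|_2\le C$, with $C$ independent of $\lambda$. Let $D$ be a weak limit point of $(D_n)$. It satisfies (b) and (c). When (IR) is slack, it also satisfies
$$\|D\|_2^2\le\mathbb E[\xi D],\qquad\text{and hence}\qquad\|D\|_2\le\sqrt I. \tag{C.4}$$

Along a subsequence, $T_n+(\lambda+D_n)/n\to T>0$ almost everywhere. So the distance from $\lambda+D_n(c)$ to the interval $\partial G(T(c))=\partial H(T(c)/\delta)$ tends to zero almost everywhere. By Mazur's lemma, convex combinations of tails of $(D_n)$ converge to $D$ almost everywhere. This gives (a).

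*Step 4: large $\lambda$.* Let $\lambda>\lambda_B$. Write $\lambda'=\lambda+D\ge0$, $d=q-q_{LF}=h'$ and $e=c-R'(q)$. Then $ed\ge0$ everywhere, and $e^2\le Ced$ on $(0,\bar c)$.

Let $v$ be smooth with compact support in $(0,\bar c)$. On that interval $q_{LF}'$ is negative and bounded away from zero. So, after scaling $v$, both $(q_{LF}+v',v)$ and $(q_{LF}-v',-v)$ are schedules. Differentiate (C.2) in the direction of the first, and let $n\to\infty$:
$$\mathbb E\big[(P(q)-c)(v'-d)+D(v-h)-\lambda'e(v'-d)\big]\le0. \tag{C.5}$$
Take $v=0$. Since $(P(q)-c)d\le md$ and $\mathbb E[md]=-\mathbb E[\xi h]$, we get
$$\mathbb E[\lambda'ed]\le\mathbb E[(D-\xi)h]\le2\sqrt I\,\|h\|_2 .$$

As $\lambda\to\infty$, both $h$ and $d$ tend to zero uniformly. By (C.1), $\lambda^2\|h\|_2^2\le\lambda^2\zeta(\lambda)\max h\to0$. For fixed $v$, the Cauchy–Schwarz inequality and $\mathbb E\lambda'=\lambda$ give
$$\big(\mathbb E[\lambda'ev']\big)^2\le C\lambda\,\mathbb E[\lambda'ed]\le C\lambda\|h\|_2\to0 .$$
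Using (C.5) for $v$ and for $-v$, we conclude that $\mathbb E[Dv]\to-\mathbb E[mv']=\mathbb E[\xi v]$.

The function $\xi$ vanishes above $\bar c$, so it is an $L^2(F)$ limit of multiples of such functions $v$. Hence $\mathbb E[D\xi]\to I$. By (C.4), $\|D-\xi\|_2^2\le I-\mathbb E[\xi D]\to0$.

*Step 5: measurability.* Replace $D$ by the function closest to $\xi$ in $L^2(F)$ among those that satisfy (a) and (b). This preserves (c) and (d). By pointwise minimization with a multiplier on the mean, the new $\lambda+D(c)$ is the point of $\partial H(T(c)/\delta)$ nearest to $\lambda+\xi(c)+a$. Here $a\in[-\infty,\infty]$ is the number of least absolute value for which (b) holds. For $\lambda\ge0$ we have $T=T_{\zeta(\lambda)}$, so this formula is jointly measurable. ∎

**Proof of Proposition 3.** Set $\lambda_0=\alpha-1$ and $\lambda_{t+1}=\lambda_t+D_{\lambda_t}(c_t)$. Note that $\partial H(y)\subset\partial H(\min\{y,z^*\})$ for $y>0$. By induction, $\lambda_t\in\partial H(x_t)$ for $t\ge1$, and the date-$t$ schedule maximizes $\mathcal L_{\lambda_t}$. Part (i) is Lemma C.1(d).

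(ii) Fix $y\in\mathbb R$ and put $a=y/\sqrt N$. Taylor's theorem gives
$$\big|\mathbb E\cos(a(\lambda+D_\lambda))-e^{-a^2I/2}\cos(a\lambda)\big|\le a^2r_N(\lambda),$$
where
$$r_N(\lambda)=|\lambda|\,\mathbb ED_\lambda+|\mathbb ED_\lambda^2-I|+\mathbb E\big[D_\lambda^2\min\{1,|aD_\lambda|\}\big]+a^2I^2 .$$
By Lemma C.1, $r_N(\lambda)$ is uniformly bounded, and it tends to zero as $\lambda$ and $N$ both tend to infinity. By (B.4), for every $M$ the expected number of dates $t<N$ with $\lambda_t\le M$ is $o(N)$. Hence $\frac1N\sum_{t<N}\mathbb Er_N(\lambda_t)\to0$.

Apply the Taylor bound at $\lambda_t$, multiply by $e^{-a^2I(N-t-1)/2}$, take expectations, and sum over $t<N$. The sum telescopes, and we obtain
$$\mathbb E\cos(y\lambda_N/\sqrt N)\to e^{-y^2I/2}.$$
The left side is the characteristic function of $\lambda_N/\sqrt N$ multiplied by an independent fair sign. Since $\lambda_N\ge0$, the limit law follows.

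Given the past, the expectation of $(p_t-p_{LF}(c_t))^2$ is at most $Cx_t$, which is at most $C(2+\lambda_t)^{-2}$ by (C.1). The limit law has no atom at zero, so $\sqrt t\,(p_t-p_{LF}(c_t))$ is bounded in probability.

(iii) Lemma C.1(b) and (c) give $\mathbb E[\lambda_{t+1}^2-\lambda_t^2]\le C$. So $\lambda_N/\sqrt N$ is bounded in $L^2$, and $\mathbb E\lambda_N/\sqrt N\to\sqrt I\,\mathbb E|Z|>0$.

The conditional mean of $\lambda_{t+1}-\lambda_t$ is bounded, and it is zero unless (IR) binds. So the expected number of binding dates before $N$ is at least a positive multiple of $\sqrt N$ for large $N$. Since $x_t\ge\min B$ at each binding date $t\ge1$, the same lower bound holds for $\sum_{1\le t<N}\mathbb Ex_t$.

For the upper bounds, I first claim that
$$\inf_{\lambda\ge0}\mathbb E\min\{D_\lambda^2,1\}>0 .$$
As $\lambda\to\infty$, the expectation tends to $\mathbb E\min\{\xi^2,1\}>0$. Suppose that it tends to zero along a sequence $\lambda^{(j)}\to\lambda<\infty$. The state that follows $\zeta(\lambda^{(j)})$ is $\zeta(\lambda^{(j)}+D_{\lambda^{(j)}})$, which then tends to $\zeta(\lambda)$ in probability. By Lemma 1(ii), $\zeta(\lambda)$ is a rest point, contrary to Lemma B.5.

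Now let $\Phi(\lambda)=\lambda-\log(1+\lambda)$. On $[0,\infty)$ it is nonnegative and nondecreasing, with $\Phi''=(1+\lambda)^{-2}$. Using $\mathbb ED_\lambda\ge0$, the claim and (C.1),
$$\mathbb E\Phi(\lambda+D_\lambda)-\Phi(\lambda)\ge\frac{\mathbb E\min\{D_\lambda^2,1\}}{2(2+\lambda)^2}\ge\frac{\zeta(\lambda)}C .$$
Summing over dates gives $\sum_{1\le t<N}\mathbb Ex_t\le C\,\mathbb E\lambda_N\le C\sqrt N$. This also bounds the expected number of binding dates.

Finally, $z_t=x_t$ for $t\ge1$, so
$$\sum_{t<N}\mathbb E[\ell(q_t,c_t)+\tau_t]=\sum_{t<N}\mathbb E[z_t-\delta z_{t+1}]=(1-\delta)\sum_{1\le t<N}\mathbb Ex_t+O(1).$$
Both bounds therefore apply to the total shortfall. ∎

## D Proof of Proposition 4

Define $H$ by (BE) with (IR) deleted, and impose (IR) only on the date-0 schedule. Lemma 1 used (IR) only for compactness and for the existence of $z^*$. Compactness now follows from $h\ge0$ and $\mathbb Eh\le z$. The efficient schedule with a large $K$ satisfies the second inequality in (B.3), so $H$ attains the efficient value and $z^*$ exists.

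Lemmas 1 and B.1–B.4 therefore hold with the same proofs, and Lemma B.4(c) now applies at every state. The first part of the proof of Lemma B.5 shows that $q_z=q_{FB}$ at every rest point.

We have $x_1>0$ almost surely. Conditional on $x_1$, the process $\underline\lambda(x_t)$ is a nonnegative supermartingale, so it has a finite limit almost surely. Hence $x_t=\zeta(\underline\lambda(x_t))$ converges to some $x_\infty>0$.

The function $\Delta(z)=\mathbb E|x'-z|$ is continuous by Lemma 1(ii). By bounded convergence,
$$\mathbb E\Delta(x_\infty)=\lim_t\mathbb E|x_{t+1}-x_t|=0 .$$
So $x_\infty$ is almost surely a rest point, and $q_{x_\infty}=q_{FB}$. Lemma 1(ii) and bounded convergence now give $\mathbb E|q_t-q_{FB}(c_t)|\to0$. ∎

## References

Alonso, R. and N. Matouschek (2008): "Optimal Delegation," *Review of Economic Studies*, 75, 259–293.

Amador, M. and K. Bagwell (2022): "Regulating a Monopolist with Uncertain Costs without Transfers," *Theoretical Economics*, 17, 1719–1760.

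Baron, D. P. and D. Besanko (1984): "Regulation and Information in a Continuing Relationship," *Information Economics and Policy*, 1, 267–302.

Baron, D. P. and R. B. Myerson (1982): "Regulating a Monopolist with Unknown Costs," *Econometrica*, 50, 911–930.

Bernstein, M. H. (1955): *Regulating Business by Independent Commission*, Princeton University Press.

Breiman, L. (1960): "The Strong Law of Large Numbers for a Class of Markov Chains," *Annals of Mathematical Statistics*, 31, 801–803.

Clementi, G. L. and H. A. Hopenhayn (2006): "A Theory of Financing Constraints and Firm Dynamics," *Quarterly Journal of Economics*, 121, 229–265.

Guo, Y. and J. Hörner (2020): "Dynamic Allocation without Money," TSE Working Paper 1133.

Krishna, R. V., G. Lopomo and C. R. Taylor (2013): "Stairway to Heaven or Highway to Hell: Liquidity, Sweat Equity, and the Uncertain Path to Ownership," *RAND Journal of Economics*, 44, 104–127.

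Laffont, J.-J. and J. Tirole (1993): *A Theory of Incentives in Procurement and Regulation*, MIT Press.

Lamperti, J. (1962): "A New Class of Probability Limit Theorems," *Journal of Mathematics and Mechanics*, 11, 749–772.

Lewy, H. and G. Stampacchia (1970): "On the Smoothness of Superharmonics Which Solve a Minimum Problem," *Journal d'Analyse Mathématique*, 23, 227–236.

Li, J., N. Matouschek and M. Powell (2017): "Power Dynamics in Organizations," *American Economic Journal: Microeconomics*, 9, 217–241.

Loeb, M. and W. A. Magat (1979): "A Decentralized Method for Utility Regulation," *Journal of Law and Economics*, 22, 399–404.

Martimort, D. (1999): "The Life Cycle of Regulatory Agencies: Dynamic Capture and Transaction Costs," *Review of Economic Studies*, 66, 929–947.

Phelan, C. (1995): "Repeated Moral Hazard and One-Sided Commitment," *Journal of Economic Theory*, 66, 488–506.

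Ray, D. (2002): "The Time Structure of Self-Enforcing Agreements," *Econometrica*, 70, 547–582.

Saez, E. (2001): "Using Elasticities to Derive Optimal Income Tax Rates," *Review of Economic Studies*, 68, 205–229.

Spear, S. E. and S. Srivastava (1987): "On Repeated Moral Hazard with Discounting," *Review of Economic Studies*, 54, 599–617.

Thomas, J. and T. Worrall (1990): "Income Fluctuation and Asymmetric Information: An Example of a Repeated Principal-Agent Problem," *Journal of Economic Theory*, 51, 367–390.

Wei, J. and D. Zou (2025): "Regulating a Monopolist without Subsidy," arXiv:2512.06525.

Zou, D. (2026): "Regulating a Monopolist through Capacity Control," arXiv:2610.07189.
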